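# Survey Bandits without Beta-min: The Price of Dropping a Question

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey bandit saves questions by dropping features that appear irrelevant. The regret guarantees of SurveyUCB rely on a beta-min assumption, which prevents a feature from being dropped by mistake. We determine how many needless questions must be asked if the guarantee is to hold without that assumption. The answer is governed by an index $k\in\{1,2,\dots,\infty\}$ that describes how the dropped answers depend on the retained ones. For $a\in[1/2,1)$, a worst-case regret of $\tilde O(T^a)$ costs polylogarithmically many needless questions if $a\ge 1-1/k$, and $\tilde\Theta(T^{1-a})$ otherwise. Interactive surveys cannot improve these rates.

## 1 Introduction

Consider a clinic that assigns treatments using an intake form. After some time, a few of the questions seem to have no bearing on outcomes, and the clinic removes them. One of them may nevertheless have a small effect, and the clinic has just stopped collecting the data that would reveal it.

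Krishnamurthy and Athey (2020) introduced survey bandits to model the shortening of such forms. Their SurveyUCB algorithms avoid the difficulty by assuming that every nonzero coefficient exceeds a known $\beta_{\min}$. They report that their ridge variant can have poor regret when this assumption fails, while their elastic net variant appears robust in simulations. They prove neither robustness nor a bound on survey length. We ask: *can a survey bandit notice that it was wrong to drop a question, without continuing to ask it?*

**Our contributions:** We show that it usually can, and we determine exactly when. We require a regret guarantee for all bounded arm parameters and all context sequences, including adversarial ones. Subject to this guarantee, we count the needless questions asked when users come from a regular i.i.d. population.

We associate with each such population an *order of dependence* $k$. Roughly, $k$ is the number of conditional moments needed to see that every linear combination of the dropped answers depends on the retained ones. For $a\in[1/2,1)$, the optimal number of needless questions under worst-case regret $\tilde O(T^a)$ is

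$$
\begin{cases}
\text{at most } \operatorname{polylog}(T) & \text{if } a\ge 1-1/k,\\
\tilde\Theta(T^{1-a}) & \text{if } a<1-1/k.
\end{cases}
$$

In particular, the $\tilde O(\sqrt T)$ regret of LinUCB is compatible with polylogarithmically many needless questions if and only if $k\le2$. A generic context density has $k=1$. Independent features have $k=\infty$, so they are the hardest case. Every intermediate value occurs.

One algorithm, SurveyAudit, attains all these rates. It fixes each survey before seeing any answer, and it does not know $k$, the context distribution, the sparsity or $\beta_{\min}$. The lower bound holds even for interactive surveys and a known context distribution. We also show that policies that never reinstate a question, such as SurveyUCB, need $\tilde\Omega(T^{1-a})$ needless questions for every $k$.

The threshold has a simple explanation. A dropped coefficient of size $\delta$ changes the $k$-th conditional moment of the residuals by about $\delta^k$. Short surveys therefore expose it once $\delta\gg T^{-1/(2k)}$. Overlooking a smaller coefficient costs regret of about $T\delta^2\le T^{1-1/k}$. For this to yield a guarantee, the dependence between the answers need only be known to constant accuracy, which a few randomly placed full surveys provide.

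Our results concern the dependence on $T$, with the numbers of questions and arms fixed. We do not optimize logarithmic factors or claim computational efficiency.

**Related work:** Bouneffouf et al. (2017) study bandits with a fixed number of observed features per round. Foster et al. (2016) and Cao et al. (2026) study the corresponding regression problem. There the length of the survey is prescribed, whereas we must decide how short it can safely be. Dasarathy et al. (2026) obtain $\sqrt T$ regret with randomly missing features by exploiting low rank. In our populations the dropped answers cannot be reconstructed.

Several of our ingredients come from elsewhere. Gao and Wang (2023) identify a linear model through nonlinear dependence between its regressors, using indicators of cells as instruments. Their rank condition is our case $k=1$. Lewbel (2012) obtains identification from heteroscedasticity, and Sen and Sen (2014) test a regression by checking whether residuals are independent of predictors. Testing a bandit model and falling back when the test fails appears in Ghosh et al. (2017) and Krishnamurthy et al. (2021). Forced sampling and conditions like our Assumption 2 are used by Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020). Our lower bound uses a standard moment-matching calculation for Gaussian mixtures (see Wu and Yang, 2020).

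To our knowledge, the threshold $1-1/k$, its matching bounds, and the certificate that makes the upper bound safe under adversarial contexts are new.

## 2 Preliminaries

### 2.1 Problem Setting

There are $T$ users, $d$ questions and $K\ge2$ arms. User $t$ has a context $X_t\in\mathcal X:=\{1\}\times[-1,1]^d$. Coordinate $0$ is an intercept, and coordinate $q\in[d]$ is the answer to question $q$. The policy, which knows $T$, asks a set of questions $\pi^s_t$, pulls an arm $a_t$, and observes

$$Y_t=X_t^\top\beta_{a_t}+\epsilon_{a_t,t}.$$

We write $\|\cdot\|$ for the 1-norm, so that $|x^\top\theta|\le\|\theta\|$ on $\mathcal X$. The parameters satisfy $\|\beta_i\|\le b$ for a known $b\ge1$.

An adversary may choose $X_t$ based on the past, but must do so before the policy's random choices at time $t$. The noise $\epsilon_{i,t}$ is independent of the past, of $X_t$ and of those choices. It has mean zero and is 1-sub-Gaussian. Its law is unknown and may depend on $i$, but not on $t$. Section 8 treats more general noise. An *instance* consists of the parameters, the noise laws and the rule generating the contexts.

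**Surveys:** A policy is *zero-shot* if it fixes $\pi^s_t$ before seeing any answer of user $t$. An *interactive* policy may choose each question after seeing the previous answers. A zero-shot policy is *nested* if $\pi^s_{t+1}\subseteq\pi^s_t$ for all $t$. Ridge and Elastic Net SurveyUCB are nested.

**Goal:** Let $S:=\{q\in[d]:\beta_{i,q}\ne0\text{ for some }i\}$. These are the questions asked by the target policy of Krishnamurthy and Athey. We want to control both the regret and the number of needless questions:

$$R_T:=\sum_{t=1}^T\Big(\max_iX_t^\top\beta_i-X_t^\top\beta_{a_t}\Big),\qquad Q_T:=\sum_{t=1}^T|\pi^s_t\setminus S|.$$

**Additional notation:** We write $X_S$ for the coordinates of $X$ in $S$, and $\mathbf i$ for $\sqrt{-1}$. Let

$$\ell:=\lceil\log T\rceil,\qquad \rho:=\ell^{-3},\qquad n_0:=\ell^{12},$$

and let $J$ be the largest integer with $2^{J+2}J!\le\ell$. Note that $J\to\infty$ with $T$.

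### 2.2 Assumptions

Our regret guarantee needs no further assumptions. Survey length is evaluated on instances whose contexts are drawn i.i.d. from a distribution $P$. We call the pair $(P,\beta)$ *regular* if it satisfies the following two assumptions.

**Assumption 1 (Density).** *$P$ has a strictly positive Lipschitz density on $[-1,1]^d$.*

Let $A_i\subseteq\mathcal X$ be the set of contexts at which arm $i$ is the unique best arm. It is relatively open, and membership depends only on $x_S$. Call arm $i$ *active* if $A_i\neq\emptyset$, and *sub-optimal* if it is nowhere best, even in a tie.

**Assumption 2 (Arms).** *Every arm is active or sub-optimal, at least two arms are active, and $\|\beta_i\|<b$ for all $i$.*

For a given policy, $\bar Q_T(P,\beta)$ denotes the supremum of $\mathbb E Q_T$ over the admissible noise laws. In statements about a regular pair, the constants $c,C$ and the meaning of "large $T$" may depend on $(P,\beta,b)$, but not on the noise laws.

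### 2.3 Order of Dependence

For $u\in\mathbb R^d$, write $u\cdot X:=\sum_{q\in[d]}u_qX_q$. Under Assumption 1, each conditional moment $\mathbb E[(u\cdot X)^j\mid X_S]$ is a Lipschitz function of $X_S$.

**Definition 1 (Order).** *For $A\in\{A_1,\dots,A_K,\mathcal X\}$ and $u\ne0$, let*

$$\operatorname{ord}_A(u):=\min\big\{j\ge1:\ \mathbb E[(u\cdot X)^j\mid X_S]\text{ is not constant on }A\big\},$$

*with $\min\emptyset=\infty$. The order of a regular pair is*

$$k:=\max_{i\text{ active}}\ \sup_{u\ne0}\ \min\big\{\operatorname{ord}_{A_i}(u),\ \operatorname{ord}_{\mathcal X}(u)+1\big\}.$$

The two terms reflect bandit feedback. Rewards of arm $i$ are free to observe on $A_i$. Observing them elsewhere costs regret, and this cost turns out to be worth exactly one order. We read $1/k$ as $0$ when $k=\infty$.

## 3 Audits for Survey Bandits

SurveyAudit runs a sequence of trials. Each trial selects a short survey $\hat S$ and keeps it for as long as the data certify that little regret is being incurred. We first define its components.

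**Cells:** For each integer $m\ge0$ with $2^m\le\ell$, split $[-1,1]$ into $2^m$ equal intervals. A *cell* is the set of all $x\in\mathcal X$ whose coordinates in $\hat S$ lie in prescribed intervals of one such split. The short survey reveals which cells contain the user. Given estimates $\hat\beta_1,\dots,\hat\beta_K$, a cell $B$ is *safe for arm $i$* if

$$x^\top(\hat\beta_i-\hat\beta_j)>\rho\qquad\text{for all }x\in B\text{ and }j\ne i.$$

Cells that are safe for different arms are disjoint.

**Batches:** A *batch* is a block of $N\ge n_0$ consecutive users. In a trial with parameter $n\ge n_0$, each user in the batch is independently *audited* with probability $p:=\min\{1,n/N\}$. Audited users answer all questions, and the others answer only $\hat S$. Let $Z_t$ indicate an audit. Note that $pN=\min\{n,N\}\ge n_0$.

> **Algorithm 1: SurveyAudit**
>
> **Input:** an integer regret budget $R\in[\ell^{13},T]$, and a contextual bandit algorithm Base that uses full surveys.
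>
> For $n=n_0,2n_0,4n_0,\dots$ with $n\le T$, run the following trial on fresh users until it aborts.
>
> 1. *Pilot.* Pull each arm $n_0$ times with full surveys. Abort if, for some arm, $n_0^{-1}\sum X_tX_t^\top$ has an eigenvalue below $1/\ell$. Otherwise compute the least squares estimates $\hat\beta_i$ and set $\hat S:=\{q\in[d]:\max_i|\hat\beta_{i,q}|>\rho\}$.
> 2. *Forced batches.* For each arm $i$, run a batch of $R$ users who all receive arm $i$.
> 3. *Main batches.* Run batches of sizes $n_0,2n_0,4n_0,\dots$. Before each one, obtain a model $v_i$ and a radius $r_i\le\rho$ for every arm from AlgCertify. For each user:
>    - If $X_t$ lies in a safe cell, pull the corresponding arm.
>    - Otherwise pull $a_t\in\arg\max_iX_t^\top v_i$ and record the *charge* $\max_{i\ne a_t}\big(r_i+r_{a_t}-X_t^\top(v_{a_t}-v_i)\big)_+$.
>    - Abort if the total charge in this trial exceeds $R$.
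>
> If all trials abort, run Base on the remaining users. In every case, stop after user $T$.

The models $v_i$ are supported on $\hat S\cup\{0\}$, so the short survey suffices to compute both the arm and the charge.

## 4 Confidence Sets for SurveyAudit

We use the short surveys to test candidate models. We use the audits to determine how large an error could have passed those tests.

### 4.1 Residual Tests

Fix an arm $i$ and a completed batch of size $N$, which is either the forced batch of arm $i$ or a main batch. Let $N_B$ be the number of its users in cell $B$. Call $B$ *monitored* if $N_B\ge N/\ell$ and, in the case of a main batch, $B$ is safe for arm $i$. Every user in a monitored cell received arm $i$.

With all sums taken over the batch, define

$$\langle f\rangle_B:=\frac1{N_B}\sum_{t:X_t\in B}f_t,\qquad \langle f\rangle^*_B:=\frac1{pN_B}\sum_{t:X_t\in B}Z_tf_t,\qquad \eta:=\frac{\ell^2}{\sqrt N}.$$

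For $v$ supported on $\hat S\cup\{0\}$, the residuals $W_t:=Y_t-X_t^\top v$ are observed. We say that $v$ *passes* the batch if, for all monitored $B,B'$ and all $|\lambda|\le1$,

$$|\langle W\rangle_B|\le\eta,\tag{T1}$$

$$\big|\langle e^{\mathbf i\lambda W}\rangle_B-\langle e^{\mathbf i\lambda W}\rangle_{B'}\big|\le2\eta,\tag{T2}$$

$$\Big\|\frac1{pN}\sum_{t:a_t=i}Z_tX_tW_t\Big\|_\infty\le\frac{\ell}{\sqrt{pN}}.\tag{T3}$$

Test (T2) compares the residual distributions in two cells. It requires no knowledge of the noise law or of $k$.

### 4.2 AlgCertify

Let $\hat G_i:=(pN)^{-1}\sum_{t:a_t=i}Z_tX_tX_t^\top$. A vector $\theta\in\mathbb R^{d+1}$ is a *plausible error* for the batch if, for all monitored $B,B'$ and all $1\le j\le J$,

$$|\langle X^\top\theta\rangle^*_B|\le\ell\eta+\|\theta\|/\ell,\tag{P1}$$

$$\big|\langle(X^\top\theta)^j\rangle^*_B-\langle(X^\top\theta)^j\rangle^*_{B'}\big|\le\ell\eta+\|\theta\|^j/\ell,\tag{P2}$$

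$$\|\hat G_i\theta\|_\infty\le2\ell/\sqrt{pN}.\tag{P3}$$

Here $\theta$ may involve dropped questions, since only audited contexts enter these expressions. In (P1) and (P2), the additive term $\ell\eta$ shrinks with the number of *users*. The sampling error of the *audits* appears only as a multiple of $\|\theta\|^j$. This is why few audits suffice.

> **Algorithm 2: AlgCertify (for arm $i$)**
>
> Use the forced batch of arm $i$ and the latest completed main batch of the trial, if there is one.
>
> 1. Choose $v_i$ supported on $\hat S\cup\{0\}$, with $\|v_i-\hat\beta_i\|\le\rho/2$, that passes these batches. Abort the trial if there is none.
> 2. Return $v_i$ and $r_i:=\max\{\|\theta\|:\|\theta\|\le\rho,\ \theta\text{ is a plausible error for these batches}\}$.

**Lemma 1 (Valid certificates).** *Let $T\ge T_0(d,K)$. On every instance there is an event $\mathcal E$, of probability at least $1-T^{-2}$, on which every trial that passes its pilot satisfies the following.*

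1. *$\|\hat\beta_i-\beta_i\|\le\rho/2$ for every arm $i$.*
2. *Every pair $(v_i,r_i)$ returned by AlgCertify satisfies $\|\beta_i-v_i\|\le r_i$.*
3. *If $\hat S\supseteq S$, then AlgCertify never aborts.*

The proof is in Appendix A. Part 2 holds even when $\hat S$ omits relevant questions.

## 5 General Regret Analysis

Let $\operatorname{Reg}_{\rm Base}(T)$ be the worst-case expected regret of Base on at most $T$ users. For LinUCB with one confidence ellipsoid per arm, this is $\tilde O(d\sqrt{KT})$ at fixed $b$ (Abbasi-Yadkori et al., 2011; see also Theorem 1 of Krishnamurthy and Athey, with feature removal switched off).

**Theorem 1 (Regret without beta-min).** *For $T\ge T_0(d,K)$, on every instance, SurveyAudit satisfies*

$$\mathbb E R_T\le11\,bK\ell R+\operatorname{Reg}_{\rm Base}(T).$$

*Proof.* Work on $\mathcal E$ and consider one trial. Its pilot and forced batches cost at most $2bK(n_0+R)\le4bKR$.

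By Lemma 1(1), a user in a safe cell receives the best arm. By Lemma 1(2), the regret on any other user of a main batch is at most that user's charge. Each charge is at most $2\rho\le1$, so the main batches cost at most $R+1\le bKR$.

There are at most $2\ell$ trials, which together cost at most $10bK\ell R$. The complement of $\mathcal E$ contributes at most $2b/T$ to their expected regret. The remaining users are handled by Base. ∎

## 6 Survey Length

On a regular pair, the certified radii shrink quickly.

**Lemma 2 (Small radii).** *Let $(P,\beta)$ be regular of order $k$, and let $T$ be large. With probability at least $1-2T^{-2}$, the event $\mathcal E$ holds, every completed pilot passes with $\hat S=S$, and the radius of each active arm computed from a main batch of size $N$ satisfies*

$$r_i^2\le\frac{\ell^8}{\min\{n,N\}}.$$

*If $k<\infty$ and $R\ge T^{1-1/k}$, then on the same event $r_i^2\le\ell^8N^{-1/k}$.*

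The second bound does not involve the number of audits. It allows the very first trial to last until the horizon.

**Theorem 2 (Survey length).** *Let $(P,\beta)$ be regular of order $k$. For all large $T$ and every integer $R\in[\ell^{13},T]$, SurveyAudit satisfies*

$$\bar Q_T(P,\beta)\le\ell^{14}\,T/R.$$

*If $R\ge\ell^{10}T^{1-1/k}$, then $\bar Q_T(P,\beta)\le\ell^{14}$.*

Both results are proved in Appendix B. They allow sub-optimal arms, which lengthen the surveys of SurveyUCB in the simulations of Krishnamurthy and Athey.

## 7 Interactive and Nested Surveys

An interactive policy can reserve a doubtful question for users who are close to a decision boundary. This does not improve the rates.

**Theorem 3 (Lower bound).** *For every regular pair $(P,\beta)$ of order $k$, there is $c>0$ with the following property. Let $1\le R\le cT^{1-1/k}$. If an interactive policy has $\mathbb E R_T\le R$ on every instance with contexts drawn i.i.d. from $P$, then*

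$$\bar Q_T(P,\beta)\ge c\,T/R.$$

Together, these results give the characterization announced in the introduction.

**Corollary 1.** *Fix $a\in[1/2,1)$. SurveyAudit with $R=\lceil\ell^{10}T^a\rceil$ and LinUCB as Base has expected regret $\tilde O(T^a)$ on every instance. On a regular pair of order $k$:*

- *If $a\ge1-1/k$, it has $\bar Q_T=O(\log^{14}T)$.*
- *If $a<1-1/k$, it has $\bar Q_T=\tilde O(T^{1-a})$, and every interactive policy with worst-case expected regret $\tilde O(T^a)$ has $\bar Q_T=\tilde\Omega(T^{1-a})$.*

For $3\le k<\infty$, the optimal number of needless questions therefore falls from about $T^{1/k}$ to a polylogarithm as $a$ reaches $1-1/k$. This saving requires the ability to reinstate questions.

**Theorem 4 (Nested surveys).** *For every regular pair with $S\ne[d]$, there is $c>0$ with the following property. Let $1\le R\le cT$. If a nested policy has $\mathbb E R_T\le R$ on every instance with contexts drawn i.i.d. from $P$, then $\bar Q_T(P,\beta)\ge cT/R$.*

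Theorems 3 and 4 are proved in Appendix C.

## 8 Context-Dependent Noise

Test (T2) relies on the noise law being the same in all cells, which fails for binary rewards. Suppose now that the noise is only required to have mean zero and be 1-sub-Gaussian *conditionally* on the past, the context and the policy's choices. Instances and $\bar Q_T$ now range over this larger class.

**Theorem 5.** *Delete (T2) and (P2) from SurveyAudit. Then Theorem 1 and the first bound of Theorem 2 hold for the larger noise class. Moreover, for a regular pair:*

1. *If the $d+1$ functions $\mathbb E[X_q\mid X_S]$, $q=0,\dots,d$, are linearly independent, then $\bar Q_T\le\ell^{14}$ for large $T$ whenever $R\ge\ell^{10}\sqrt T$.*
2. *Otherwise, the conclusion of Theorem 3 holds for all $1\le R\le cT$.*

The proof is in Appendix D.

## 9 Examples

**Independent answers:** If some $X_q$ with $q\notin S$ is independent of $X_S$, then $k=\infty$. The simulation of Krishnamurthy and Athey has uniform contexts and mean rewards $x_1,\ x_2,\ 1-x_1,\ 0,\ 0$. After rescaling, it is a regular pair of this kind. By Theorem 3, a policy with $\bar Q_T=T^{o(1)}$ on this pair has regret $T^{1-o(1)}$ on some instance with the same context distribution. No choice of estimator avoids this.

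**Every order occurs:** Take $d=2$, $b=2$, and two arms with mean rewards $x_1$ and $0$. Let $L_m$ be the Legendre polynomial of degree $m\ge2$, and consider the density

$$\tfrac14\big(1+\tfrac12x_1L_m(x_2)\big).$$

The slope of $\mathbb E[X_2^j\mid X_1=x_1]$ is $\frac14\int_{-1}^1y^jL_m(y)\,dy$, which vanishes for $j<m$ but not for $j=m$. Directions with $u_1\ne0$ have order one. Hence $k=m$.

Now replace $x_1$ in the density by $\max\{x_1,0\}$. The dependence becomes invisible on the region where the second arm is best, and $k=m+1$.

**Generic populations:** Fix $\beta$ satisfying Assumption 2. Among the densities satisfying Assumption 1, those with $k=1$ form an open and dense set in the supremum norm.

To see this, note that $k=1$ exactly when the functions $\mathbb E[X_q\mid X_S]$, $q=0,\dots,d$, are linearly independent on each nonempty $A_i$. This says that finitely many Gram determinants are nonzero, which is an open condition.

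For density, let $z$ be a coordinate of $X_S$; one exists because two arms are active. Given $P$, let $P'$ have the same law of $X_S$. Under $P'$, let the coordinates $q\notin S$ be conditionally independent with densities $\frac12(1+\frac12x_qz^{q+1})$. Their conditional means are $z^{q+1}/6$, so $P'$ has order one. Along $(1-s)P+sP'$, each Gram determinant is a polynomial in $s$ that is nonzero at $s=1$. It is therefore nonzero for all sufficiently small $s>0$.

Generic populations thus also fall under the first case of Theorem 5.

## A Proof for Lemma 1

### A.1 Concentration

Regard each arm's pilot sample as a batch with $N=n_0$ and $p=1$. There are at most $2\ell$ trials, each with at most $2K+2\ell$ batches. Let $\varphi_i(\lambda):=\mathbb E e^{\mathbf i\lambda\epsilon_{i,t}}$.

Let $\mathcal E$ be the event that the following hold for every completed batch, arm $i$ and cell $B$. For pilot samples we require only (E4).

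$$\Big|\sum_{t:X_t\in B}\epsilon_{i,t}\Big|\le\ell\sqrt N.\tag{E1}$$

$$\Big|\sum_{t:X_t\in B}e^{\mathbf i\lambda X_t^\top\theta}\big(e^{\mathbf i\lambda\epsilon_{i,t}}-\varphi_i(\lambda)\big)\Big|\le\ell\sqrt N\quad\text{for all }|\lambda|\le1,\ \|\theta\|\le1.\tag{E2}$$

$$\Big|\sum_{t:X_t\in B}(Z_t/p-1)f(X_t)\Big|\le\ell\sqrt{N/p}\quad\text{for all monomials }f\text{ of degree at most }J.\tag{E3}$$

$$\Big\|\sum_{t:a_t=i}Z_tX_t\epsilon_{i,t}\Big\|_\infty\le\ell\sqrt{pN}.\tag{E4}$$

Condition on the history at the start of a batch. This fixes $N$, $p$ and the cells, and each sum is a martingale.

- In (E1) the increments are conditionally 1-sub-Gaussian, so the failure probability is at most $2e^{-\ell^2/2}$.
- In (E2) the increments have modulus at most 2. For fixed $(\lambda,\theta)$, Azuma's inequality applied to the real and imaginary parts bounds the sum by $\ell\sqrt N/2$, except with probability $4e^{-\ell^2/128}$. Apply this on a $T^{-2}$-net of size $T^{O(d)}$. Except with probability $2KTe^{-\ell^2/2}$, all noise values are at most $\ell$ in absolute value. The sum is then $(\ell+3)N$-Lipschitz in $(\lambda,\theta)$, which gives (E2) everywhere.
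- In (E3) both the increments and their conditional variances are bounded by $1/p$. Since $\ell\sqrt{N/p}\le N$, the martingale Bernstein inequality gives failure probability at most $2e^{-3\ell^2/8}$.
- In (E4) each coordinate $M$ of the sum satisfies $\mathbb E\exp(sM-\frac{s^2}2\sum Z_t)\le1$ for all real $s$. Also $\sum Z_t\le2pN$ except with probability $e^{-pN/3}$. Each coordinate therefore fails with probability at most $2e^{-\ell^2/4}+e^{-n_0/3}$.

There are at most $2\ell^d$ cells and $(d+1)^J\le(d+1)^\ell$ monomials. We are taking a union of polynomially many events in $T$, each of probability $e^{-\Omega(\ell^2)}$. Hence $\Pr(\mathcal E)\ge1-T^{-2}$ for $T\ge T_0(d,K)$.

### A.2 Validity of the Certificates

Work on $\mathcal E$.

*Part 1.* By (E4) and the eigenvalue check,

$$\|\hat\beta_i-\beta_i\|\le(d+1)\cdot\ell\cdot\ell/\sqrt{n_0}=(d+1)\ell^{-4}\le\rho/2.$$

*Part 3.* Let $v$ be supported on $\hat S\cup\{0\}$ with $\|v-\hat\beta_i\|\le\rho/2$, and put $\theta:=\beta_i-v$. Then $\|\theta\|\le\rho$. In a monitored cell we have $W_t=X_t^\top\theta+\epsilon_{i,t}$ and $N_B\ge N/\ell$. Writing $F_B(\lambda):=\langle e^{\mathbf i\lambda X^\top\theta}\rangle_B$, we obtain from (E1) and (E2) that

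$$|\langle W\rangle_B-\langle X^\top\theta\rangle_B|\le\eta,\qquad\big|\langle e^{\mathbf i\lambda W}\rangle_B-\varphi_i(\lambda)F_B(\lambda)\big|\le\eta.\tag{1}$$

If $\hat S\supseteq S$, we may take $v=\beta_i$, so that $\theta=0$. Then (1) gives (T1) and (T2), and (E4) gives (T3). So AlgCertify does not abort.

*Part 2.* Suppose $v$ passes the batch. We show that $\theta$ is a plausible error. The absolute values of the coefficients of the polynomial $(x^\top\theta)^j$ sum to at most $\|\theta\|^j$. So (E3) gives, for monitored $B$ and $j\le J$,

$$\big|\langle(X^\top\theta)^j\rangle^*_B-\langle(X^\top\theta)^j\rangle_B\big|\le\frac{\ell^2}{\sqrt{pN}}\|\theta\|^j\le\ell^{-4}\|\theta\|^j.\tag{2}$$

Condition (P1) follows from (T1), (1) and (2). Condition (P3) follows from (T3) and (E4).

It remains to prove (P2). The noise has variance at most one, so $|\varphi_i(\lambda)|\ge1-\lambda^2/2\ge1/2$ on $[-1,1]$. Thus (T2) and (1) imply $|F_B-F_{B'}|\le8\eta$ on $[-1,1]$. Let $D_m:=\langle(X^\top\theta)^m\rangle_B-\langle(X^\top\theta)^m\rangle_{B'}$. By Taylor's theorem,

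$$\sup_{|\lambda|\le1}\Big|\sum_{m=1}^j\frac{(\mathbf i\lambda)^m}{m!}D_m\Big|\le8\eta+\frac{2\|\theta\|^{j+1}}{(j+1)!}.$$

By Chebyshev's extremal theorem, the coefficient of $\lambda^j$ in a real polynomial of degree at most $j$ is bounded in absolute value by $2^{j-1}$ times its supremum norm on $[-1,1]$. Apply this to the real part of $\mathbf i^{-j}$ times the polynomial above. Using the definition of $J$ and $\|\theta\|\le\ell^{-3}$, we get

$$|D_j|\le2^{j+2}j!\,\eta+2^j\|\theta\|^{j+1}\le\ell\eta+\ell^{-2}\|\theta\|^j.$$

Together with (2), this gives (P2). Hence $\|\beta_i-v_i\|\le r_i$. ∎

## B Proofs for Survey Length

In this appendix, cells are formed from the coordinates in $S$. Any fixed dyadic cell is available to the algorithm once $\hat S=S$ and $T$ is large. Call a cell *inner for arm $i$* if its closure lies in $A_i$. Write $\mu_j(w,B):=\mathbb E[(X^\top w)^j\mid X\in B]$.

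### B.1 Finitely Many Cells Suffice

**Lemma 3.** *Suppose $k<\infty$. There are $\gamma>0$ and a finite family $\mathcal B$ of dyadic cells such that, for every active arm $i$ and every $w\in\mathbb R^{d+1}$ with $\|w\|=1$, one of the following holds with cells from $\mathcal B$:*

- *(a) $|\mu_1(w,B)|\ge\gamma$ for a cell $B$ that is inner for $i$.*
- *(b) $|\mu_j(w,B)-\mu_j(w,B')|\ge\gamma$ for some $j\le k$ and cells $B,B'$ that are inner for $i$.*
- *(c) $|\mu_j(w,B)-\mu_j(w,B')|\ge\gamma$ for some $1\le j\le k-1$ and some cells $B,B'$.*

*Proof.* Fix $i$ and $w=(w_0,u)$. If $u=0$, the quantity in (a) equals one.

Otherwise, by Definition 1, either $j:=\operatorname{ord}_{A_i}(u)\le k$ or $j:=\operatorname{ord}_{\mathcal X}(u)\le k-1$. On the corresponding set, the conditional moments of $u\cdot X$ below order $j$ are constant. By the binomial theorem, $\mathbb E[(X^\top w)^j\mid X_S]$ is not constant there. It is continuous, so its averages over two sufficiently small cells differ. In the first case these cells can be chosen inner, because $A_i$ is open.

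For each $w$, then, one of the quantities in (a)–(c) is positive. Each is continuous in $w$, so by compactness finitely many of them suffice for the whole sphere. Their maximum is continuous and positive, and hence bounded below. Finally, there are finitely many arms. ∎

### B.2 Proof for Lemma 2

Take $\mathcal B$ from Lemma 3, or take it empty if $k=\infty$. Add the cell $\mathcal X$ and one inner cell for each active arm. Let $D:=\max\{k,2\}$ if $k<\infty$, and $D:=2$ otherwise. For large $T$ we have $J\ge D$.

By Hoeffding's inequality, except with probability $T^{-2}$,

$$\Big|\frac1N\sum_{t:X_t\in B}f(X_t)-\mathbb E[f(X)\mathbf 1_B(X)]\Big|\le\frac{\ell}{\sqrt N}\le\ell^{-5}\tag{3}$$

for all completed batches and pilot samples, all $B\in\mathcal B$, and all monomials $f$ of degree at most $D$. Assume (3) and $\mathcal E$.

Since $\mathbb E XX^\top$ is positive definite, every pilot passes. Lemma 1(1) and $\rho\to0$ give $\hat S=S$, and show that every inner cell in $\mathcal B$ is safe for its arm. Taking $f=1$ in (3) shows that $N_B\ge N/\ell$ for all $B\in\mathcal B$. By (E3), inequality (3) also holds with weights $Z_t/p$ and error $2\ell^{-5}$. In particular, uniformly in $B\in\mathcal B$, $j\le D$ and $\|w\|=1$,

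$$\langle(X^\top w)^j\rangle^*_B=\mu_j(w,B)+o(1).\tag{4}$$

Let $i$ be active, and let $\theta\ne0$ be a plausible error for its forced batch and for a main batch of size $N$. For an inner cell $B\in\mathcal B$, the main batch satisfies

$$\hat G_i\succeq\frac1{pN}\sum_{t:X_t\in B}Z_tX_tX_t^\top=\mathbb E[XX^\top\mathbf 1_B(X)]+o(1)\succeq cI.$$

So (P3) gives $\|\theta\|\le C\ell/\sqrt{pN}$, which implies the first bound.

For the second bound, apply Lemma 3 to $w=\theta/\|\theta\|$. Use the main batch in cases (a) and (b), and the forced batch in case (c). Let $N'$ be the size of that batch, and set $j=1$ in case (a). By (4) and (P1) or (P2),

$$(\gamma-o(1))\|\theta\|^j\le\ell^3/\sqrt{N'}.$$

Thus $\|\theta\|^2\le\ell^8(N')^{-1/j}$ for large $T$. In cases (a) and (b), this is at most $\ell^8N^{-1/k}$. In case (c) the same bound follows from

$$R^{-1/j}\le R^{-1/(k-1)}\le T^{-1/k}\le N^{-1/k}.\qquad∎$$

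### B.3 Proof for Theorem 2

Work on the event of Lemma 2. By Lemma 1(3), a trial can abort only through its charges. For the first and second bounds of the theorem, respectively, set

$$\bar r_N^{\,2}:=\min\Big\{\rho^2,\frac{\ell^8}{\min\{n,N\}}\Big\},\qquad H:=T/n,$$

or

$$\bar r_N^{\,2}:=\min\{\rho^2,\ell^8N^{-1/k}\},\qquad H:=T^{1-1/k}.$$

In both cases $N\bar r_N^{\,2}\le\ell^8H$. During the main batch of size $2N$, every active arm has radius at most $\bar r_N$.

Suppose a user $x$ in that batch receives arm $a$ and has a positive charge, attained at $i\neq a$. Then

$$0\le x^\top(v_a-v_i)<r_a+r_i\le2\rho.$$

By Lemma 1(2), both arms are within $4\rho$ of being best at $x$. By compactness, the gap of a sub-optimal arm is bounded away from zero on $\mathcal X$. So both arms are active when $T$ is large. It follows that the charge is at most $2\bar r_N$, and that

$$|x^\top(\beta_a-\beta_i)|\le4\bar r_N.\tag{5}$$

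Active arms have distinct parameters, and $P$ has a bounded density. So a context satisfies (5) for some pair of distinct active arms with probability at most $C\bar r_N$.

A binomial variable with mean $\mu$ exceeds $2\mu+\ell^2$ with probability at most $e^{-\ell^2}$. Outside a further event of probability $T^{-2}$, every such batch therefore has at most $CN\bar r_N+\ell^2$ charged users. Its total charge is at most $C\ell^8H+\ell^2$. The first main batch contributes at most $n_0$. The total charge of the trial is thus at most

$$n_0+2\ell\,(C\ell^8H+\ell^2).$$

Since $R\ge\ell^{13}$, this is less than $R$ for large $T$ whenever $R\ge\ell^{10}H$.

Consequently, the algorithm never goes beyond the trial with parameter $n^*$, defined as follows. For the second bound of the theorem, $n^*=n_0$. For the first, $n^*$ is the smallest parameter with $n^*\ge\ell^{10}T/R$; it satisfies $n^*\le\ell^{12}T/R\le T$.

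Since $\hat S=S$, only full surveys contain needless questions. The expected number of full surveys in a trial is at most $Kn_0+(K+2\ell)n$. Summing over the trials up to $n^*$ and adding the failure events gives

$$\mathbb E Q_T\le4d(K+\ell)n^*+3d/T\le\ell^2n^*.$$

All estimates are uniform over the noise laws, so both bounds follow. ∎

## C Proofs for the Lower Bounds

### C.1 Two Lemmas

For an active arm $i$, let $g(x):=x^\top\beta_i-\max_{j\ne i}x^\top\beta_j$. This function is concave and Lipschitz, and it depends only on $x_S$. We have $A_i=\{g>0\}$, and the regret of pulling arm $i$ is $g_-:=\max\{-g,0\}$.

**Lemma 4 (Decision boundary).** *For all small $h>0$, $P(h\le g(X)\le2h)\ge ch$. Also, $\operatorname{dist}(x,A_i)\le Cg_-(x)$ for all $x\in\mathcal X$.*

*Proof.* Two arms are active, so there are $g_0>0$, a ball $O$ in the cube, and a translate $O+y$ in the cube, such that $g\ge g_0$ on $O$ and $g\le-g_0$ on $O+y$.

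Let $2h\le g_0$ and $x\in O$. The Lipschitz function $s\mapsto g(x+sy)$ on $[0,1]$ crosses $[h,2h]$, so it lies in that interval on a set of measure at least $ch$. Integrating over $x\in O$ and exchanging the integrals gives $\operatorname{vol}\{h\le g\le2h\}\ge ch\operatorname{vol}(O)$. The first claim follows because the density is bounded below.

For the second claim, fix $x'\in A_i$. By concavity, $(1-s)x+sx'\in A_i$ whenever $g_-(x)/(g_-(x)+g(x'))<s\le1$. ∎

**Lemma 5 (Moment matching).** *Let $G\sim N(0,1/4)$. Let $V,V'\in[-1,1]$ be independent of $G$, with equal moments of all orders below $j$, where $j\ge1$. For $0<\delta\le1/2$,*

$$\mathrm{KL}(G+\delta V\,\|\,G+\delta V')\le C_j\Big(\delta^{2j}\big(\mathbb EV^j-\mathbb EV'^j\big)^2+\delta^{2j+2}\Big).$$

*Proof.* Subtract $\mathbb EV'$ from both variables. This preserves the divergence and the moment differences $\Delta_m:=\mathbb EV^m-\mathbb EV'^m$ for $m\le j$. Now $\mathbb EV'=0$, $\mathbb EV'^2\le1$ and $|\Delta_m|\le2^{m+1}$ for all $m$.

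Put $s:=2\delta\le1$. Let $f$ and $\tilde f$ be the densities of $2G+sV$ and $2G+sV'$, and let $\phi$ be the standard normal density. The generating function of the Hermite polynomials $\mathrm{He}_m$ gives

$$f-\tilde f=\phi\sum_{m\ge j}\frac{s^m\Delta_m}{m!}\mathrm{He}_m.$$

By Jensen's inequality, $\tilde f(y)=\phi(y)\,\mathbb Ee^{sV'y-s^2V'^2/2}\ge e^{-1/2}\phi(y)$. Orthogonality then yields

$$\mathrm{KL}\le\int\frac{(f-\tilde f)^2}{\tilde f}\le e^{1/2}\sum_{m\ge j}\frac{s^{2m}\Delta_m^2}{m!}\le e^{1/2}\big(s^{2j}\Delta_j^2+4e^4s^{2j+2}\big).\qquad∎$$

### C.2 Proof for Theorem 3

If $k=1$, the statement is vacuous for $c<1$. Assume $k\ge2$.

**A hidden direction.** There are an active arm $i$ and $u\ne0$ with

$$\operatorname{ord}_{A_i}(u)\ge k,\qquad\operatorname{ord}_{\mathcal X}(u)\ge k-1.$$

For finite $k$, this is immediate from Definition 1. For $k=\infty$, choose an arm whose supremum in that definition is infinite. The sets of unit vectors for which both orders are at least $m$ are nonempty, closed and decreasing in $m$, so they have a common point.

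Since $\operatorname{ord}_{A_i}(u)\ge2$, the conditional mean of $u\cdot X$ is constant on $A_i$. Subtract this constant and rescale to obtain $U=X^\top w$ with $\|w\|=1$ and $\mathbb E[U\mid X_S]=0$ on $A_i$. These operations do not change the first nonconstant conditional moment on either set.

The vector $u$ has a nonzero coordinate outside $S$, since otherwise $u\cdot x$ would be constant on an open set. By Assumption 1, $\operatorname{Var}(U\mid X_S)\ge4\alpha$ for some $\alpha>0$. As $|U|\le1$, on $A_i$ we have $\mathbb E[U_-\mid X_S]=\frac12\mathbb E[|U|\mid X_S]\ge2\alpha$. Therefore

$$P(U\le-\alpha\mid X_S)\ge\alpha\quad\text{on }A_i.\tag{6}$$

**Two instances.** Set $\delta^2:=MR/T$, for a constant $M\ge1$ chosen below. Taking $c$ small in the theorem makes $\delta$ as small as we need. Fix $x'\in A_i$, and let $U'$ be an independent variable with the law of $U$ given $X_S=x'_S$. Let $G\sim N(0,1/4)$.

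- Instance 0 has parameters $\beta$. Arm $i$ has noise $G+\delta U'$.
- Instance 1 replaces $\beta_i$ by $\beta_i+\delta w$. Arm $i$ has noise $G$.

All other arms have noise $G$, and the noise variables are drawn afresh in each round. Both instances are admissible for small $\delta$. Let $Q:=\mathbb E_0Q_T\le\bar Q_T(P,\beta)$.

Define an enlarged transcript as follows. It contains the policy's random seed and, for each round, $(X_t)_S$, the arm and the reward. It also contains all of $X_t$ if any question outside $S$ is asked, in which case we call the round *long*. Whether round $t$ is long is determined by the earlier transcript and $(X_t)_S$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the transcript.

**Small regret distinguishes the instances.** Put $h:=\alpha\delta/3$ and $E:=\{h\le g\le2h,\ U\le-\alpha\}$. By Lemma 4 and (6), $P(E)$ is at least a constant times $\delta$. On $E$, every arm other than $i$ has regret at least $h$ in instance 0. Arm $i$ has regret at least $\alpha\delta-2h=h$ in instance 1.

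Given the transcript before round $t$, the arm pulled is a fixed function of $X_t$. Let $L_m$ be the sum over $t$ of the $P$-average regret of this function in instance $m$. Then $L_0$ and $L_1$ are functions of the transcript, and $\mathbb E_mL_m\le R$. For every transcript,

$$L_0+L_1\ge ThP(E)\ge c_1T\delta^2=c_1MR,$$

where $c_1>0$ does not depend on $M$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P_0(F)+\mathbb P_1(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ for every event $F$. With $F=\{L_0\ge c_1MR/2\}$, it gives

$$2R\ge\tfrac14c_1MR\,e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}.$$

Choosing $M\ge8e/c_1$ yields

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge1.\tag{7}$$

**Short surveys reveal little.** By the chain rule, only the rewards of arm $i$ contribute to the divergence. Subtract from each such reward the quantity $X_t^\top\beta_i$, which is a function of $(X_t)_S$.

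In a long round we compare $G+\delta U'$ with $G+\delta X_t^\top w$, where $X_t$ is known. Lemma 5 with $j=1$ bounds the contribution by $C\delta^2$.

In any other round we compare $G+\delta U'$ with $G+\delta U$, where $U$ has its conditional law given $(X_t)_S$. If $k=\infty$, these bounded variables have the same moments and hence the same law, so the contribution is zero.

If $k<\infty$, their moments agree up to order $k-2$. The difference of their moments of order $k-1$ is Lipschitz in $(X_t)_S$ and vanishes on $A_i$. By Lemma 4, it is at most $Cg_-(X_t)$ in absolute value. Lemma 5 with $j=k-1$ bounds the contribution by

$$C\big(\delta^{2k-2}g_-(X_t)^2+\delta^{2k}\big).$$

Now $g_-\le2b$ and $\mathbb E_0\sum_{t:a_t=i}g_-(X_t)\le R$. Summing over the rounds,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\big(\delta^2Q+\delta^{2k-2}R+\delta^{2k}T\big)\le C\delta^2Q+2CM^k\frac{R^k}{T^{k-1}}.$$

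The last term is absent when $k=\infty$. Otherwise it is at most $1/2$, provided $R\le cT^{1-1/k}$ with $c$ small. Comparing with (7) gives $C\delta^2Q\ge1/2$, that is, $Q\ge T/(2CMR)$. ∎

### C.3 Proof for Theorem 4

Fix an active arm $i$ and a question $q\notin S$, and let all noise be standard normal. Instance 0 has parameters $\beta$. Instance 1 adds $\delta x_q$ to the mean reward of arm $i$, where $\delta^2=MR/T$ and $M\ge1$. As before, $\delta$ is small once $c$ is small. Let $\tau:=\lfloor1/(4\delta^2)\rfloor\le T/4$ and $F:=\{q\notin\pi^s_{\tau+1}\}$.

Suppose $\mathbb E_0Q_T\le(\tau+1)/2$. On $F^c$, a nested policy has asked question $q$ at least $\tau+1$ times, so $\mathbb P_0(F)\ge1/2$. The event $F$ is determined by the seed and the first $\tau$ rounds, whose divergence is at most $\tau\delta^2/2\le1/8$. Pinsker's inequality gives $\mathbb P_1(F)\ge1/4$.

On $F$, every later arm is chosen without seeing $X_{t,q}$. Let $h:=\delta/6$, and condition on the other coordinates of a context with $h\le g\le2h$. In instance 1, arm $i$ has regret at least $h$ if $x_q\le-1/2$, and every other arm has regret at least $h$ if $x_q\ge0$. By Assumption 1, both events have conditional probability bounded below.

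By Lemma 4, each later round therefore has expected regret at least $c_2\delta^2$, with $c_2>0$ independent of $M$. Hence

$$\mathbb E_1R_T\ge\tfrac14\cdot\tfrac{3T}4\cdot c_2\delta^2=\tfrac3{16}c_2MR,$$

which exceeds $R$ for a large enough constant $M$. This contradiction shows that

$$\mathbb E_0Q_T>\frac{\tau+1}2\ge\frac T{8MR}.\qquad∎$$

## D Proof for Theorem 5

The bounds (E1), (E3) and (E4) hold for the larger noise class with the same proofs. Bound (E2) was used only for (T2) and (P2). So Lemma 1, Theorem 1, and the first bounds of Lemma 2 and Theorem 2 are unchanged.

*Part 1.* For every unit vector $w$, the continuous function $\mathbb E[X^\top w\mid X_S]$ is not identically zero. The compactness argument of Lemma 3 gives $\gamma>0$ and finitely many cells such that $\max_B|\mu_1(w,B)|\ge\gamma$ for every unit $w$.

Use these cells in the proof of Lemma 2. By (4) and (P1) on the forced batch, every plausible error satisfies $(\gamma-o(1))\|\theta\|\le\ell^3/\sqrt R$. Hence $r_i^2\le\ell^8/R\le\ell^8N^{-1/2}$ for every $N\le T$. The proof of Theorem 2 now applies with $k$ replaced by 2.

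*Part 2.* Choose a unit vector $w$ such that $U=X^\top w$ satisfies $\mathbb E[U\mid X_S]=0$ everywhere. This vector has a nonzero coordinate outside $S\cup\{0\}$, so (6) holds for any active arm $i$.

Use the two instances of Appendix C.2, except that in round $t$ the variable $U'$ is drawn afresh from the conditional law of $U$ given $X_S=(X_t)_S$. This noise is admissible in the larger class. Rounds that are not long now contribute zero divergence, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\delta^2Q$. Inequality (7) is unchanged, and gives $Q\ge cT/R$. ∎
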